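# How Smooth Are the Class Probabilities of a Typical Label Generator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional label generator draws an $m$-dimensional noise vector and returns the class with the largest score. The theory of generative classification assumes both that the scores are smooth and that the resulting class probabilities are smooth. We ask how much of the second assumption follows from the first. For almost every $\beta$-Hölder score function with $\beta\ge1$, we prove that the class probabilities are Hölder smooth of every order below $\min\{\beta,m/\beta\}$. This is the best exponent that holds in all predictor dimensions. Thus smoothness is inherited in every dimension exactly when $m\ge\beta^2$, and beyond $\beta=\sqrt m$ smoother scores guarantee less. We also show that the Sobolev exponent is $\min\{\beta,(m+1)/2\}$ when $m\ge3$, and that almost every ReLU generator has class probabilities of Hölder order $m$. When $m\ge2\beta-1$, the optimal rate for learning the class probabilities of a typical generator has exponent $2\beta/(2\beta+d)$, where $d$ is the predictor dimension.

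*Keywords:* Conditional generator, Hölder smoothness, noise dimension, prevalence, ReLU networks.

## 1 Introduction

Generative models can produce labels as well as images and text. A label generator combines a predictor $x\in\mathbb R^d$ with noise $\eta\in\mathbb R^m$, computes a score for each class, and returns the winner. Averaging over the noise gives the conditional class probabilities, whose smoothness controls how fast they can be learned.

Building on the conditional sampler of Zhou et al. (2023), Wang et al. (2023) proposed generative semi-supervised classification (GSSC), which trains a classifier and a label generator together. Their analysis uses three unrelated smoothness indices. Condition (C3) concerns the scores of the true generator, (C2) the true class probabilities, and (C4) the log-ratio of generated to true probabilities. Yet the scores determine the probabilities. In the worst case no smoothness is passed on: the score difference $x_1-1/2$ produces a step function. We study what happens for a typical generator.

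The closest earlier work concerns occupation measures, which correspond to a predictor that only shifts the scores. Berman (1973) and Pitt (1978) studied their regularity for Gaussian processes and fields through local nondeterminism; see Geman and Horowitz (1980) for the principle that rough functions have smooth occupation densities. Following Catellier and Gubinelli (2016), Galeati and Gubinelli (2020) showed that the occupation measure of almost every $\beta$-Hölder path has Fourier decay of every order below $1/(2\beta)$. We borrow their use of Gaussian perturbations to prove statements about almost every function. However, an order of $1/(2\beta)$ per noise coordinate is only half of what the sharp result requires.

Projection theorems (Peres and Schlag, 2000) suggest a gain of half a Sobolev derivative for each integrated coordinate. Passing from such a bound to Hölder smoothness costs $d/2$ derivatives. Singularity theory (Arnold et al., 1988) treats infinitely smooth scores, with bounds that also depend on $d$.

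In this paper, we determine the Hölder exponent that is valid for all $d$, with any number of classes and arbitrary nonlinear dependence on the predictor. The main results are the following.

1. For almost every $\beta$-smooth generator, the Hölder exponent of the class probabilities is at least $\min\{\beta,m/\beta\}$. This is sharp in every dimension when $\beta\le2$, and in all sufficiently large dimensions otherwise. We also find the Sobolev exponent.
2. For any ReLU architecture and almost every choice of weights, the class probabilities have Hölder order $m$.
3. We obtain a learning rate for typical generators that improves with $m$ and is optimal once $m\ge2\beta-1$.

Section 2 describes the model and the meaning of "almost every". Section 3 states the results and outlines the main argument. Section 4 concludes, and the Appendix contains the proofs.

## 2 Label generators

### 2.1 Scores and class probabilities

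Let $\mathcal X=[0,1]^d$, and let the noise space $\mathcal E$ be $[0,1]^m$ or $\mathbb R^m$. Write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta$. The space $C^\beta$ consists of functions with bounded derivatives up to order $\lfloor\beta\rfloor$, those of top order being $(\beta-\lfloor\beta\rfloor)$-Hölder. In particular, $C^1$ means bounded and Lipschitz. We write $H^s$ for the $L^2$ Sobolev space.

Fix $K\ge2$ and $\beta\ge1$, and put $\mathbb H_\beta=C^\beta(\mathcal E\times\mathcal X;\mathbb R^K)$. As in Condition (C3) of Wang et al. (2023), a score function $h\in\mathbb H_\beta$ defines
$$G_h(\eta,x)=\operatorname{Onehot}(h(\eta,x)),\qquad S_h(x)=\mathbb E_\eta G_h(\eta,x).$$
Here Onehot marks the largest coordinate, with ties going to the largest index. We impose two conditions on the noise throughout.

**(A1)** The noise has a density $\rho$ with $\sum_Q\sup_Q\rho<\infty$, where $Q$ ranges over the unit cubes of the integer lattice.

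**(A2)** The density is positive and infinitely differentiable on some open ball.

Both hold for uniform and standard normal noise. Condition (A2) is used only to prove sharpness.

### 2.2 Typical generators

We use prevalence (Hunt et al., 1992). A Borel subset of a Banach space is *shy* if some compactly supported probability measure gives measure zero to all its translates. Subsets of shy sets are also called shy. A property holds for *almost every* $h$ if it fails only on a shy set. Countable unions of shy sets are shy, and nonempty open sets are not. In finite dimensions, shy means Lebesgue null.

Define the typical Hölder and Sobolev exponents by
$$s_\infty=\sup\{s:S_h\in C^s(\mathcal X)\text{ for almost every }h\in\mathbb H_\beta\},$$
$$s_2=\sup\{s:S_h\in H^s(\mathcal X)\text{ for almost every }h\in\mathbb H_\beta\}.$$

## 3 Theoretical results

### 3.1 Smoothness of the class probabilities

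**Theorem 1.** *For all $m,d\ge1$, $K\ge2$ and $\beta\ge1$,*
$$s_\infty\ge\min\Big\{\beta,\frac m\beta\Big\},\qquad s_2\ge\min\Big\{\beta,\frac{m+1}2\Big\}.$$

For a typical generator, Condition (C2) is therefore a consequence of (C3), with an explicit index that does not involve $d$ or $K$.

**Theorem 2.** *The following hold.*

*(i) If $m\ge\beta^2$, or $\beta\le2$, or $d\ge\binom{m+\lfloor\beta\rfloor}{m}$, then $s_\infty=\min\{\beta,m/\beta\}$.*

*(ii) If $m\ge3$ or $\beta\ge2$, then $s_2=\min\{\beta,(m+1)/2\}$ for every $d$.*

*(iii) If $\beta\ge2$, then $s_\infty\le\min\{\beta,m/2\}$ for every $d$.*

For $K=2$, the generators used to prove sharpness have class probabilities bounded away from zero, as Condition (C1) of Wang et al. (2023) requires. Theorems 1 and 2(i) immediately give the following.

**Corollary 1.** *We have $\min_{d\ge1}s_\infty=\min\{\beta,m/\beta\}$. In particular, $s_\infty=\beta$ for every $d$ if and only if $m\ge\beta^2$.*

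The guaranteed exponent peaks at $\beta=\sqrt m$ and then decreases. This is possible because a smoother Hölder space is a shy subset of a rougher one. The mechanism is that a class can start to win near a flat maximum of its score. If the score difference behaves like $t-|\eta|^\beta$, the winning region has volume of order $t_+^{m/\beta}$. With enough predictors, no small perturbation removes such maxima.

The next result shows that the restriction on $d$ in Theorem 2(i) cannot be dropped.

**Theorem 3.** *Let $K=2$, $\beta>2$, $\mathcal E=[0,1]^m$ and $\rho\in C_c^\infty((0,1)^m)$. Let $k\le m$ be the largest integer with $\min\{\beta-2,1\}\,k(k+1)/2\le d-1$. Then*
$$s_\infty\ge\min\{\beta,(m-k)/2\}.$$
*In particular, $s_\infty=\min\{\beta,m/2\}$ when $d=1$.*

In this setting, the noise dimension needed to inherit all $\beta$ derivatives is $2\beta$ for one predictor and $\beta^2$ for many.

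### 3.2 ReLU generators

Condition (C4) concerns the networks being fitted, for which the natural measure is Lebesgue measure on the parameters. Let $h_\theta:\mathbb R^{m+d}\to\mathbb R^K$ be a fully connected ReLU network of any fixed architecture, with weights and biases $\theta$.

**Theorem 4.** *Let the noise be uniform on $[0,1]^m$ or standard normal. Then $S_{h_\theta}\in C^m(\mathcal X)$ for Lebesgue almost every $\theta$. For uniform noise, there is a nonempty open set of parameters on which $S_{h_\theta}\notin C^s$ for every $s>m$.*

The function in Condition (C4) is $\log(S_{h_\theta,k}/S_k^\star)$, where $S^\star$ is the true class probability. If $S^\star\in C^{\beta_S}$ and both probabilities are bounded away from zero, this function has order $\min\{m,\beta_S\}$ for almost every network. Its norm may depend on $\theta$.

### 3.3 Convergence rates

Suppose that we observe $n$ independent pairs with $Y=G_h(\eta,X)$, where $\eta$ is independent of $X$, and any number of unlabeled predictors. We use the risk of Wang et al. (2023),
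$$R_n(h)=\mathbb E\big[\{\mathbb E_X\|\hat S(X)-S_h(X)\|_1\}^2\big].$$

**Theorem 5.** *Let $\tau=\min\{\beta,(m+1)/2\}$.*

*(i) If $X$ has a bounded density, there is an estimator using only the labeled data such that, for almost every $h$ and all $\epsilon>0$,*
$$R_n(h)=O\big(n^{-2\tau/(2\tau+d)+\epsilon}\big).$$

*(ii) Let $X$ be uniform. There is a nonempty open set $U\subset\mathbb H_\beta$ such that, for every sequence of estimators and every $\epsilon>0$, the set of $h\in U$ with $R_n(h)=O(n^{-2\beta/(2\beta+d)-\epsilon})$ is shy.*

The exponents match when $m\ge2\beta-1$. By comparison, the bound of Wang et al. (2023) is at best $n^{-r\beta/(2r\beta+m+d)}$, where $r$ is their margin exponent, and so deteriorates as $m$ grows. Part (i) needs none of (C1), (C2), (C4) or the margin condition. It concerns a least squares estimator, and its constant depends on $h$.

### 3.4 Frequency decomposition

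We now outline the proof of Theorem 1. Each score is perturbed by an independent copy of
$$g(\eta)=\sum_{\zeta\in\pi\mathbb Z^m}(1+|\zeta|)^{-b-m/2}\{A_\zeta\cos(\zeta^\top\eta)+B_\zeta\sin(\zeta^\top\eta)\},\tag{1}$$
where the coefficients are independent standard normal variables and $b>\max\{\beta,\sqrt m\}$. This field is stationary and periodic, and its paths lie in $C^{b'}$ for all $b'<b$. Its law is therefore tight in $C^\beta$.

Fix $h$, extend it in $x$ to a $C^\beta$ function on $\mathcal E\times\mathbb R^d$, and consider class $K$. Let $z=(x,t)$ range over a bounded open cube containing $\mathcal X\times[-1,1]$. For $j<K$, put
$$f_j(\eta,z)=h_K(\eta,x)-h_j(\eta,x)+t,\qquad V_j=f_j+g_K-g_j.$$
The variable $t$ will be used to rule out ties. For an integer $R\geq1$, the indicator of $(0,R)^{K-1}$ has the Fourier representation $\int\vartheta(\lambda)e^{i\lambda^\top v}d\lambda$, with
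$$|\vartheta(\lambda)|\le C_R\prod_{j<K}(1+|\lambda_j|)^{-1}.\tag{2}$$
For $\Lambda=2,4,8,\dots$, define
$$F_\Lambda(z)=\int_{\Lambda/2<|\lambda|_\infty\le\Lambda}\vartheta(\lambda)\int\rho(\eta)e^{i\lambda^\top V(\eta,z)}\,d\eta\,d\lambda.$$
Define $F_1$ in the same way over $|\lambda|_\infty\le1$.

The moments of these pieces are controlled by a quantity that does not involve $h$. For points $y_1,\dots,y_p\in[0,1]^m$ and real weights $\lambda_1,\dots,\lambda_p$, let $\sigma^2=\operatorname{Var}\sum_l\lambda_lg(y_l)$, and put
$$M_p(\Lambda)=\Lambda^{-p}\int_{\{\Lambda/2\le|\lambda_l|\le\Lambda,\ l\le p\}}\int_{[0,1]^{mp}}e^{-\sigma^2/2}\,dy\,d\lambda.$$

**Lemma 1.** *Let $\Delta_v^N$ be the difference operator of order $N>\beta$ with step $v$. For even $p$ and $\Lambda\ge2$,*
$$\{\mathbb E|\Delta_v^NF_\Lambda(z)|^p\}^{1/p}\le C(\log\Lambda)^{K-2}\min\{1,\Lambda|v|\}^{\beta}M_p(\Lambda)^{1/p}.$$

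**Lemma 2.** *For every integer $p\ge2$ and every $\epsilon>0$,*
$$M_p(\Lambda)\le C\Lambda^{-pm/b+\epsilon},\qquad M_2(\Lambda)\le C\Lambda^{-(m+1)+\epsilon}.$$

Lemma 2 is the main estimate. A small variance forces the points to form clusters, and it constrains both the total weight and the first moment of each cluster. The first-moment constraints supply the sharp exponent. Since $p$ is arbitrary, the dimension $d$ disappears in the Sobolev embedding. Clustering of this kind is familiar from Coulomb gas estimates; see Hairer and Shen (2016).

## 4 Conclusions

For a typical label generator, the smoothness of the class probabilities follows from that of the scores. The amount inherited depends on the noise dimension, and additional noise coordinates improve the guarantee.

Some cases remain open. For $\beta>2$, $m<\beta^2$ and intermediate $d$, our bounds on $s_\infty$ do not meet. We have not proved that the bound on $s_2$ is sharp when $m\le2$ and $(m+1)/2<\beta<2$. The optimal learning rate for $m<2\beta-1$ is also undetermined.

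## Appendix

Constants $c,C>0$ may change from line to line.

### A.1 Proof of Lemma 1

Let $|\lambda|_\infty\le\Lambda$. Since $\beta\ge1$, the function
$$u\mapsto\lambda^\top\{f(\eta,z+u/\Lambda)-f(\eta,z)\}$$
has uniformly bounded $C^\beta$ norm on $|u|\le N$. So does its imaginary exponential. Taylor's theorem and the trivial bound give
$$|\Delta_v^Ne^{i\lambda^\top f(\eta,z)}|\le C\min\{1,\Lambda|v|\}^\beta.\tag{3}$$

Split the integral for $\Delta_v^NF_\Lambda$ according to the unit cube $Q$ containing $\eta$ and the index $j$ of the largest $|\lambda_j|$. Expand the $p$th absolute moment of one piece as a $p$-fold integral. The expectation inside is a product of centered Gaussian characteristic functions, one for each of $g_1,\dots,g_K$. Each lies in $(0,1]$, so we may retain only the factor from $g_j$.

Bound the deterministic factors using (2), (3) and $\sup_Q\rho$. The $j$th frequency coordinate carries a factor $C/\Lambda$, and each other coordinate integrates to $O(\log\Lambda)$. By stationarity and symmetry of the frequency range, the moment is at most
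$$\big[C\sup_Q\rho\;(\log\Lambda)^{K-2}\min\{1,\Lambda|v|\}^\beta\big]^pM_p(\Lambda).$$
Minkowski's inequality and (A1) complete the proof. ∎

### A.2 Proof of Lemma 2

Distances in this proof use the maximum norm, and we may assume that $\Lambda$ is large.

*Step 1: test functions.* Let $\psi$ be smooth and supported in $\{|y|<1/2\}$. For $a\in[0,1]^m$ and $0<u\le1$, we claim that
$$\Big|\sum_l\lambda_l\psi\Big(\frac{y_l-a}u\Big)\Big|\le C_\psi u^{-b}\sigma.\tag{4}$$
The 2-periodization of $\psi((\cdot-a)/u)$ agrees with it on $[0,1]^m$. Its Fourier coefficients satisfy $|c_\zeta|\le C_Lu^m(1+u|\zeta|)^{-L}$ for every $L$. Hence $\sum_\zeta|c_\zeta|^2(1+|\zeta|)^{2b+m}\le Cu^{-2b}$. By (1),
$$\sigma^2=\sum_\zeta(1+|\zeta|)^{-2b-m}\Big|\sum_l\lambda_le^{i\zeta^\top y_l}\Big|^2,$$
and (4) follows from the Cauchy–Schwarz inequality. From now on, fix such a $\psi$ equal to one on $\{|y|\le1/4\}$.

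*Step 2: clusters.* Put $T=\log\Lambda$ and $w=(T^2/\Lambda)^{1/b}$. Configurations with $\sigma>T$ contribute at most $e^{-T^2/2}$ to $M_p$, which is smaller than any power of $1/\Lambda$. It remains to bound the measure of $\{\sigma\le T\}$ under $\Lambda^{-p}dy\,d\lambda$.

By the pigeonhole principle, there is $\varrho=8^iw$ with $0\le i\le\binom p2$ such that no distance between two points lies in $(\varrho,8\varrho]$. The points then split into clusters $B_1,\dots,B_q$ of diameter at most $\varrho$, at mutual distances greater than $8\varrho$. There are boundedly many choices of $i$ and of the partition, so we fix both.

No cluster is a singleton. Otherwise (4), centered at that point with $u=\varrho$, would give
$$\Lambda/2\le Cw^{-b}T=C\Lambda/T.$$
Let $a_c$ and $a_c'$ be the first two points of $B_c$, with weights $\mu_c$ and $\mu_c'$. Define
$$u_1=1,\qquad u_c=\min_{c'<c}|a_c-a_{c'}|\quad(c\ge2).$$
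Then $8\varrho<u_c\le1$.

*Step 3: triangular constraints.* The function $\psi((\cdot-a_c)/u_c)$ equals one on $B_c$ and vanishes on all earlier clusters. Applying (4) to $\psi(y)$ and to the coordinates of $y\psi(y)$ gives
$$|\mu_c+r_c|\le CTu_c^{-b},\qquad|\mu_c'(a_c'-a_c)+r_c'|\le CTu_c^{1-b}.\tag{5}$$
The terms $r_c$ and $r_c'$ collect the remaining contributions from $B_c$ and from later clusters. Neither involves $\mu_{c'}$ or $a_{c'}'$ for any $c'\le c$.

We can therefore integrate $(\mu_1,a_1')$ first, then $(\mu_2,a_2')$, and so on. At each stage, the pair occurs in only one of the remaining sets of constraints (5). Since $|\mu_c'|\ge\Lambda/2$ and $T/\Lambda\le w^b$, stage $c$ contributes at most
$$C\,\frac{Tu_c^{-b}}\Lambda\Big(\frac{Tu_c^{1-b}}\Lambda\Big)^m\le Cw^m\Big(\frac w{u_c}\Big)^{b(m+1)-m}\le Cw^m\Big(\frac w{u_c}\Big)^m.\tag{6}$$
The last step uses $b\ge\sqrt m\ge2m/(m+1)$.

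*Step 4: the remaining variables.* The other weights contribute at most one. The other $p-2q$ points lie within $\varrho$ of their respective $a_c$ and contribute $Cw^{m(p-2q)}$. Finally, integrate $a_q,\dots,a_1$ in this order, using
$$\int_{\{u_c>w\}}(w/u_c)^m\,da_c\le Cw^mT.$$
The total is at most $Cw^{mp}T^q$, which proves the first bound.

If $p=2$, then $q=1$ and $u_1=1$. The left side of (6) is then $C(T/\Lambda)^{m+1}$, which proves the second bound. ∎

### A.3 Proof of Theorem 1

Fix $0<s<\min\{\beta,m/\beta\}$. Since $s<\sqrt m$, we can choose $b>\max\{\beta,\sqrt m\}$ with $s<m/b$. Put
$$F(z)=\int\rho\,\mathbf 1\{V_j>0\text{ for all }j\}\,d\eta,\qquad F^R(z)=\int\rho\,\mathbf 1\{V\in(0,R)^{K-1}\}\,d\eta.$$
Almost surely $V$ is bounded, so $F=F^R$ for some integer $R$.

The Dirichlet integrals of an interval indicator converge boundedly away from its endpoints, and each $V_j(\eta,z)$ has a continuous distribution. Thus $F^R(z)=\sum_\Lambda F_\Lambda(z)$ almost surely, for each $z$. Apply Lemmas 1 and 2 with $\min\{1,\Lambda|v|\}^\beta\le(\Lambda|v|)^s$, and use (3) directly for $F_1$. Summing over $\Lambda$ gives, for every even $p$,
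$$\mathbb E|\Delta_v^NF^R(z)|^p\le C|v|^{sp}.\tag{7}$$

For $s'<s$, Fubini's theorem now shows that
$$\iint|\Delta_v^NF^R(z)|^p\,|v|^{-s'p-d-1}\,dz\,dv<\infty$$
almost surely, where the integral is over differences contained in the cube. This is the Besov condition $F^R\in B^{s'}_{p,p}$ (DeVore and Sharpley, 1993). That space embeds in $C^{s''}$ for $0<s''<s'-(d+1)/p$. Taking $p$ large, we conclude that $F$ agrees almost everywhere with a function $\tilde F$ that is Hölder of every order below $s$.

We next remove the exceptional points. Let $F^\ge$ be defined like $F$, with weak inequalities. Fix $\epsilon>0$. For all $z'$ near $(x,t-\epsilon)$ and $z''$ near $(x,t+\epsilon)$, the Lipschitz property of $h$ gives
$$F(z')\le F(x,t)\le F^\ge(x,t)\le F(z'').$$
Choose $z'$ and $z''$ among the points where $F=\tilde F$, and let $\epsilon\to0$. It follows that $F=F^\ge=\tilde F$ everywhere. Ties therefore have no effect, and $S_{h+g,K}=\tilde F(\cdot,0)$. The other classes are treated identically.

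The map from scores to $F\in L^2(\mathcal X\times[-1,1])$ is Borel, and Hölder and Sobolev spaces are Borel subsets of $L^2$. The conclusion holds almost surely for each fixed $h$. Conditioning $(g_1,\dots,g_K)$ on a compact set of positive probability shows that the exceptional scores are shy. Hence $s_\infty\ge s$.

For the Sobolev bound, take $p=2$ and $t=0$. The second estimate in Lemma 2 gives (7), with differences in $x$, for every $s<\min\{\beta,(m+1)/2\}$. Since $B^{s'}_{2,2}=H^{s'}$, the same argument applies. ∎

### A.4 Proof of Theorem 5

*Part (i).* Fit each label coordinate by least squares, using piecewise polynomials of a fixed degree at least $s$ on $D$ congruent cubes. Truncate the fit and project it onto the probability simplex. Theorem 11.3 of Györfi et al. (2002) bounds the squared $L^2$ risk by a constant times the sum of $D\log n/n$ and the squared approximation error. Therefore
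$$S_h\in H^s\quad\Longrightarrow\quad R_n(h)\le C_h\{D\log n/n+D^{-2s/d}\}.\tag{8}$$
Take $D\asymp n^{d/(2\tau+d)}$ and apply Theorem 1 with $s\uparrow\tau$.

*Part (ii).* Here and in A.5, we work near scores for which classes $3,\dots,K$ have very negative constant values and never win. We write $h$ for $h_1-h_2$, and $S_h=\mathbb P_\eta(h>0)$. By (A2), after translating and rescaling the noise, we may assume that $\rho$ is smooth and positive on $\{|\eta|\le4\}$.

Let $h^0$ be a smooth nondecreasing function of $\eta_1$ that equals $\eta_1$ on $[-2,2]$ and is constant on each side outside $[-3,3]$. For $h$ in a small ball $U_0$ around $h^0$, each line in the $\eta_1$ direction contains one zero, near which the slope lies in $[1/2,2]$. Thus $c\le S_h\le1-c$. If $h,h'\in U_0$ differ by a function of $x$ alone, (A1) and (A2) give
$$c|h-h'|\le|S_h-S_{h'}|\le C|h-h'|.\tag{9}$$

Let $U$ be the concentric ball of half the radius. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and independent uniform signs $\xi_{ji}$, and put
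$$W(x)=\sum_{j\ge1}a_j\sum_{i\in\{0,\dots,2^j-1\}^d}\xi_{ji}\psi(2^jx-i),\qquad a_j=\epsilon_0j^{-2}2^{-j\beta}.$$
The law of $W$ has compact support in $C^\beta$. For small $\epsilon_0$, if one realization of $h+W$ lies in $U$, then all lie in $U_0$. It suffices to consider such $h$.

Condition on the signs outside level $j$. Put $D=2^{jd}$ and $n=\lceil2^{j(2\beta+d)}\rceil$. By (9), the mutual information between the remaining signs and the data is at most $Cna_j^2\le CDj^{-4}$. Unlabeled predictors add no information.

Also by (9), for small $c'$, two sign vectors whose class probabilities lie in one $L^1$ ball of radius $c'a_j$ differ in at most $D/4$ places. By Hoeffding's inequality, such a ball has prior probability at most $e^{-D/8}$. Fano's inequality yields
$$\mathbb P\big(\|\hat S-S_{h+W}\|_{L^1}\le c'a_j\big)\le\frac{CDj^{-4}+\log2}{D/8}\longrightarrow0.\tag{10}$$

Fix an integer $L$, and consider the Borel event that $R_n(h+W)\le Ln^{-2\beta/(2\beta+d)-\epsilon}$ for all $n$. Given any $W$ in this event, Markov's inequality shows that the event in (10) has probability at least $1/2$ for all large $j$. The former event therefore has probability zero. A union over $L$ completes the proof. ∎

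Prevalent lower bounds for estimation rates in function spaces were studied earlier by Fraysse (2013).

### A.5 Proof of Theorem 2

We use a standard consequence of the implicit function theorem.

**Lemma 3.** *Let $\beta>1$, let $a(\eta)$ be smooth and compactly supported, and let $B$ be a cube. Suppose that $\|\nabla f\|_{C^{\beta-1}}\le L$ and $|\nabla_\eta f|\ge1/L$ on $\Omega\times B$, where $\Omega$ is a neighborhood of the support of $a$. Then $x\mapsto\int a\,\mathbf 1\{f(\eta,x)>0\}\,d\eta$ belongs to $C^\beta(B)$. Its norm is bounded in terms of $L$, these sets, and finitely many derivatives of $a$.*

*Proof.* Localize so that one partial derivative, say $\partial_{\eta_1}f$, is bounded away from zero. The zero set is then a graph $\eta_1=\gamma(\eta',x)$ with bounded $C^\beta$ norm. Integration in $\eta_1$ gives an antiderivative of $a$ evaluated on this graph, and is locally constant in $x$ where the graph misses the support. Now integrate in $\eta'$. ∎

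If $S_h\in H^s$ for some $s>\beta$, then (8) gives a rate excluded by Theorem 5(ii) for almost every $h\in U$. Since $U$ is not shy,
$$s_\infty\le s_2\le\beta.\tag{11}$$
This settles $\beta=1$, so assume $\beta>1$.

Rescale the predictor space to $[-\epsilon_0,\epsilon_0]^d$. For $\gamma\in\{\beta,2\}$, choose a radial function $\varphi$, smooth away from the origin, such that:

- $\varphi(\eta)=|\eta|^\gamma$ for $|\eta|\le1$, and $\varphi>0$ for $0<|\eta|<2$;
- $\varphi$ vanishes on $|\eta|=2$ with nonzero gradient;
- $\varphi<0$ for $|\eta|>2$, and $\varphi=-1$ for $|\eta|\ge3$.

Let $\chi$ be a smooth cutoff equal to one on $|\eta|\le1$ and zero on $|\eta|\ge3/2$. Consider
$$h(\eta,x)=\chi(\eta)P_x(\eta)-\varphi(\eta)+e(\eta,x),$$
where the polynomial $P_x$ is specified below. We take $\epsilon_0$ small, and then let $e$ range over a sufficiently small ball in $C^\beta$. This defines an open set of scores.

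The zeros of $h$ lie in $|\eta|<1/2$ or in a thin shell around $|\eta|=2$, where $\nabla_\eta h\ne0$. Both classes have probabilities bounded away from zero. By Lemma 3, $S_h$ differs by a $C^\beta$ function from
$$S^{\rm in}(x)=\int_{|\eta|\le1}\rho\,\mathbf 1\{h>0\}\,d\eta.$$

*First construction: $d\ge\binom{m+\lfloor\beta\rfloor}m$.* Take $\gamma=\beta$ and $P_x=\sum_{|\alpha|\le\lfloor\beta\rfloor}x_\alpha\eta^\alpha$. The coefficients are distinct coordinates of $x$, and $x_1$ is the constant term. By Brouwer's theorem, there is an interior point $x^0$ with
$$x^0_\alpha=-\partial_\eta^\alpha e(0,x^0)/\alpha!\qquad(|\alpha|\le\lfloor\beta\rfloor).$$
Thus $P_{x^0}$ cancels the Taylor polynomial of $e(\cdot,x^0)$, and $-2|\eta|^\beta\le h(\eta,x^0)\le0$ on $|\eta|\le1$. Put $\kappa=\beta$.

*Second construction: any $d$.* Take $\gamma=2$ and $P_x=x_1$. For each $(x_2,\dots,x_d)$, the intermediate value theorem gives an interior $x_1^0$ with $\max_{|\eta|\le1}h(\eta,x^0)=0$. The maximum is attained at an interior point $\eta^0$, where the gradient vanishes. Hence $-C|\eta-\eta^0|^\kappa\le h(\eta,x^0)\le0$ on $|\eta|\le1$, with $\kappa=\min\{\beta,2\}$.

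In both constructions $\partial_{x_1}h\ge1/2$ on $|\eta|\le1$. For small $|t|$, it follows that
$$S^{\rm in}(x^0+te_1)=0\quad(t\le0),\qquad S^{\rm in}(x^0+te_1)\ge ct^{m/\kappa}\quad(t>0).\tag{12}$$
A $C^s$ function that vanishes for $t\le0$ is $O(t^s)$. So no score in the open set has $S_h\in C^s$ with $m/\kappa<s\le\beta$. Together with (11) and Theorem 1, this proves (i) and (iii).

For (ii), only the case $\beta>(m+1)/2$ remains, and the hypotheses then imply $\beta\ge2$. Use the second construction, with $\kappa=2$. If $S_h\in H^s$ for some $(m+1)/2<s<\beta$, then almost every restriction of $S^{\rm in}$ to a line in the $x_1$ direction lies in $H^s$. Such a restriction has a Hölder version of order greater than $m/2$, contradicting (12). ∎

### A.6 Proof of Theorem 3

Assume $k<m$, write $h$ for the score difference, and put $\nu=\min\{\beta-2,1\}$. Add a quadratic polynomial in $\eta$ with independent uniform coefficients. At each point, $(h,\nabla_\eta h,\nabla^2_\eta h)$ is then bounded and has a uniformly bounded density.

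Call a point bad if $h=0$, $\nabla_\eta h=0$, and the Hessian has corank greater than $k$. Symmetric matrices of such corank form an algebraic set of codimension $(k+1)(k+2)/2$. If a cube of side $\epsilon$ contains a bad point, then at its center $h$ and $\nabla_\eta h$ are $O(\epsilon)$, and the Hessian is within $O(\epsilon^\nu)$ of that set. This has probability
$$O\big(\epsilon^{m+1+\nu(k+1)(k+2)/2}\big)=o(\epsilon^{m+d}).$$
A union bound shows that almost every $h$ has no bad point.

Fix such an $h$ and localize by a partition of unity. Neighborhoods where $h\ne0$ or $\nabla_\eta h\ne0$ contribute $C^\beta$ functions, by Lemma 3. Elsewhere, choose coordinates $\eta=(y,y')$, with $y\in\mathbb R^q$ and $q\ge m-k$, such that $\nabla_y^2h$ is invertible. For fixed $(y',x)$ in a small neighborhood, there is a unique nearby critical point $y^*$, and $|\nabla_yh|\asymp|y-y^*|$.

Consider a difference in $x$ of order $N>\beta$ and step length $\delta$. The ball $|y-y^*|\le C\sqrt\delta$ contributes $O(\delta^{q/2})$. Split the rest smoothly into dyadic shells $|y-y^*|\asymp u$. On each shell, the function
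$$(\xi,v)\mapsto u^{-2}h(y^*+u\xi,\,y',\,x+u^2v),\qquad|\xi|\asymp1,\quad|v|\le c,$$
satisfies Lemma 3 with uniform constants. The shell therefore contributes $O(u^q(\delta/u^2)^\beta)$.

Summing over shells and integrating in $y'$ gives $O(\delta^s)$ for every $s<\min\{\beta,q/2\}$. The difference characterization of Hölder spaces proves the bound. When $d=1$ we have $k=0$, and Theorem 2(iii) gives equality. ∎

### A.7 Proof of Theorem 4

The first step is the facet differentiation argument for polyhedral splines (de Boor and Höllig, 1982). Say that affine functions $\ell_i(\eta,x)$ are in *general position* if any $q\le m$ of them with a common zero have linearly independent $\eta$-gradients.

**Lemma 4.** *Let finitely many $\ell_i$ be in general position. Let $a(\eta,x)$ be smooth, with all derivatives rapidly decreasing in $\eta$, locally uniformly in $x$. Then $\int a\prod_i\mathbf 1\{\ell_i>0\}\,d\eta$ is locally $C^m$ in $x$.*

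*Proof.* Nonzero constant functions either can be discarded or make the integral zero. All others have nonzero $\eta$-gradient. If $m=1$, the region is an interval whose finite endpoints are Lipschitz in $x$, which proves the claim.

If $m\ge2$, the hyperplanes $\{\ell_i=0\}$ are distinct. By the divergence theorem, each first distributional derivative in $x$ is an integral of the same type plus a linear combination of integrals over the facets. On a facet, solve $\ell_i=0$ for one noise coordinate. The remaining functions are in general position in $m-1$ noise coordinates, so the facet integrals are $C^{m-1}$ by induction. Differentiating repeatedly shows that all derivatives of order at most $m$ are locally bounded. ∎

Fix a class and an activation pattern. The corresponding region is defined by affine inequalities for the signed preactivations and the score differences. For uniform noise, add the inequalities defining the cube and take $a$ to be a cutoff equal to one there. For normal noise, take $a=\rho$.

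Each network constraint has the form
$$\ell_i=c_i^\top(W_\eta\eta+W_xx)+t_i,$$
where $(W_\eta,W_x)$ is the first weight matrix and $c_i$ depends only on later weights. Every constraint has its own bias, and these enter in triangular order. For fixed weights, the vector $(t_i)$ is therefore a surjective linear function of the biases.

Consider at most $m$ constraints. If the vectors $c_i$ of the network constraints among them are dependent, a common zero imposes a nontrivial linear relation on the $t_i$. This occurs only for a null set of biases.

If the $c_i$ are independent, then $W_\eta\mapsto(c_i^\top W_\eta)_i$ is surjective. Cube constraints with a common zero have independent gradients. For almost every $W_\eta$, all the selected $\eta$-gradients are therefore independent whenever the constraints have a common zero.

There are finitely many patterns and subsets, so general position holds for almost every $\theta$. In particular, the boundaries are null in $\eta$ for every $x$. Summing Lemma 4 over activation patterns proves the first assertion.

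For sharpness, choose large hidden biases so that every unit is strictly active on $[0,1]^{m+d}$. Choose the remaining parameters so that $h_1-h_2=x_1-1/2-\sum_i\eta_i$ and all other scores are much smaller. For all nearby parameters,
$$h_1-h_2=\ell(x)-\sum_ia_i\eta_i,$$
where $a_i$ is close to one and the affine function $\ell$ is close to $x_1-1/2$. Then $S_{h_\theta,1}=\ell_+^m/(m!\prod_ia_i)$, which is not in $C^s$ for any $s>m$. ∎
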